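# A factor-n separation between power scalings in long-step primal-dual path following for semidefinite programming

Claude

*Autonomous unpublished manuscript*

**Abstract**

Monteiro and Zhang analyzed a long-step path-following algorithm for semidefinite programming in which the scaling matrix is chosen freely from a "commutative class". We ask how much this choice can matter on one and the same problem. We study the power scalings, a one-parameter subfamily containing the Nesterov–Todd (NT), HKM and dual HKM scalings. Fix the centering and neighborhood parameters and any two distinct power scalings. For every large $n$ we construct a problem of order $n$ on which, from the same point of the central path, the first scaling reduces the duality gap by the factor $2^{-L}$ in $O(L)$ iterations, while the second needs $\Omega(nL)$ iterations once $L$ exceeds a constant multiple of $\log n$. The lower bound holds for all step lengths in $(0,1]$ that keep the iterates in the neighborhood. In particular, NT can lose a factor of order $n$ to HKM, which is the most that the Monteiro–Zhang bound allows, and HKM can lose the same factor to NT. The problems depend on the algorithm's parameters, have real data, and have no strictly complementary solution.

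*Keywords:* Semidefinite programming; Interior-point methods; Commutative class; Search directions; Lower bounds

## 1. Introduction

The long-step primal-dual method of Kojima et al. [4] for linear programming (LP) has many extensions to semidefinite programming (SDP), because the Newton equation can be symmetrized in many ways. Three of the resulting directions are classical. They are the HKM direction and its dual, due to Helmberg et al. [3], Kojima et al. [5] and Monteiro [6], and the NT direction of Nesterov and Todd [10]. Monteiro and Zhang [7] placed all three in their commutative class. They proved an $O(nL)$ iteration bound for NT and $O(n^{3/2}L)$ bounds for the other two. They also showed that a one-parameter family of power scalings gives polynomial algorithms. Muramatsu [8] studied the power class over symmetric cones, and Schmieta and Alizadeh [11] extended the analysis of the commutative class to that setting.

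Upper bounds do not say how two directions compare on a given problem. Comparisons of that kind have mostly been numerical; see Todd et al. [13] and Todd [12]. The closest theoretical result that we know is due to Muramatsu and Vanderbei [9]. They give an SDP on which primal-dual affine scaling can converge to a non-optimal point with the HKM direction, but converges to the optimum with NT. That method has no centering and no neighborhood. Lower bounds for path-following methods were obtained by Todd and Ye [14], Deza et al. [2] and Allamigeon et al. [1], among others. They concern LP, where all these directions coincide.

One might expect the choice of power scaling to matter little. All power directions agree on the central path, and they agree to first order near it. The purpose of this paper is to show that any one of them can nevertheless be faster than any other by a factor of order $n$. This happens from a common central starting point, for any fixed centering and neighborhood parameters, and for all $L$ above a constant multiple of $\log n$. The commutative class is also stronger than its three classical members combined: on suitable problems, the scaling $(SXS)^{1/2}$ gains the same factor over every way of alternating among them. Our problems are tuned to the parameters and to the favored scaling. As in [2], we repeat constraints in order to weight them.

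Section 2 defines the power directions. Section 3 states the algorithm and the main result, Theorem 3.1, which is proved in Section 4. Section 5 shows that the iteration counts are of exact order, and Section 6 contains concluding remarks.

### 1.1. Notation and terminology

We write $\mathcal S^n$ for the symmetric matrices of order $n$, $X\cdot S=\operatorname{tr}XS$ for their inner product, and $\|\cdot\|$ for the Frobenius norm. The symbol $\oplus$ forms block-diagonal matrices. A pair $z=(X,S)$ is *positive* if $X,S\succ0$. Given a point and a search direction, $\Delta f$ is the derivative of a function $f$ along the direction, and $\mathcal Df=f+\Delta f$. The parameters $\gamma,\sigma\in(0,1)$ are fixed, and
$$\zeta=1-\sigma,\qquad \omega=\zeta/4 .$$

## 2. The SDP problem and the power scalings

We consider the dual pair
$$\min\{C\cdot X: A_i\cdot X=b_i\ (1\le i\le m),\ X\succeq0\},\qquad \max\Big\{b^Ty: \sum_i y_iA_i+S=C,\ S\succeq0\Big\}$$
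with linearly independent $A_i\in\mathcal S^n$. Since $S$ determines $y$, we omit $y$. For a positive pair and $\tau\in\mathbb R$, put
$$W_\tau(X,S)=S^{1/2}(S^{1/2}XS^{1/2})^{(\tau-1)/2}S^{1/2}=S(XS)^{(\tau-1)/2}.$$
Then $W_\tau XS=SXW_\tau$, so $P=W_\tau^{1/2}$ belongs to the commutative class of [7]. The exponents $\tau=1,0,-1$ give the HKM, NT and dual HKM scalings. (The first and last are called HRVW/KSH/M and KSH/M in [7].)

The *$\tau$-direction* is the direction $(\Delta X,\Delta S)$ that preserves the linear constraints and satisfies
$$W_\tau R+R^TW_\tau=0,\qquad R=XS+\Delta X\,S+X\Delta S-\sigma\mu I. \tag{2.1}$$
In the algorithm $\mu=X\cdot S/n$. The following facts hold for every $\mu>0$.

**Proposition 2.1.**

(a) *Eq. (2.1) is invariant under $(X,S,\mu)\mapsto(UXU^T,cU^{-T}SU^{-1},c\mu)$ for nonsingular $U$ and $c>0$, with the direction transformed likewise. For block-diagonal matrices it splits into blocks.*

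(b) *Interchanging $(X,\Delta X)$ and $(S,\Delta S)$ turns the equation for $\tau$ into the equation for $-\tau$.*

(c) *Every solution satisfies $\operatorname{tr}R=\operatorname{tr}(XSR)=0$.*

(d) *Every nonzero solution of the associated homogeneous equation satisfies $\Delta X\cdot\Delta S<0$.*

**Proof.** In (a), $R$ becomes $cURU^{-1}$ and $W_\tau$ becomes a positive multiple of $U^{-T}W_\tau U^{-1}$. In (b), $R$ becomes $R^T$, and $W_\tau(S,X)^{-1}=W_{-\tau}(X,S)$. For (c), the matrix $W_\tau R$ is skew-symmetric, whereas $W_\tau^{-1}$ and $XSW_\tau^{-1}$ are symmetric. In the notation of [7, (2.11)–(2.13)], the homogeneous equation is $\operatorname{vec}\Delta\hat X=-\hat E^{-1}\hat F\operatorname{vec}\Delta\hat S$. The matrices $\hat E,\hat F$ are positive definite and commute [7, Proposition 4.1], which gives (d). □

By (d), the $\tau$-direction exists and is unique. By (c), a step of length $\alpha$ from a feasible pair changes $\mu=X\cdot S/n$ to
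$$\mu^+=(1-\alpha\zeta)\mu. \tag{2.2}$$

## 3. The algorithm and main results

Let $\mathcal N(\gamma)$ be the set of positive feasible pairs with $\lambda_{\min}(XS)\ge\gamma X\cdot S/n$. For power scalings, the method of [7] is as follows.

**Algorithm-CC.** Start from $z^0\in\mathcal N(\gamma)$. While $\mu_k>2^{-L}\mu_0$:

1. Choose $\tau_k$ and compute the $\tau_k$-direction $\Delta z^k$ at $z^k$.
2. Find the largest $\alpha_k\le1$ such that the segment from $z^k$ to $z^k+\alpha_k\Delta z^k$ lies in $\mathcal N(\gamma)$.
3. Set $z^{k+1}=z^k+\alpha_k\Delta z^k$.

Our lower bound does not depend on the line search. By a *run* we mean any sequence $z^{k+1}=z^k+\alpha_k\Delta z^k$ in $\mathcal N(\gamma)$, where $\alpha_k\in(0,1]$ and $\Delta z^k$ is the $\tau_k$-direction.

**Theorem 3.1.** *Let $\gamma,\sigma\in(0,1)$, $\tau_*\in\mathbb R$ and $0<\delta\le B$. There are positive constants $c_0,C_0,n_0$, depending only on these numbers, with the following property. For every $n\ge n_0$ there is an SDP of order $n$ for which $z^0=(I,I)$ is feasible and:*

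(a) *Algorithm-CC with $\tau_k\equiv\tau_*$, started at $z^0$, stops within $C_0L$ iterations for every $L\ge1$.*

(b) *Consider any run from $z^0$ with all $\tau_k\in[\tau_*+\delta,\tau_*+B]$, or with all $\tau_k\in[\tau_*-B,\tau_*-\delta]$. For every $L\ge C_0\log n$, it needs at least $c_0nL$ iterations to reach $\mu_k\le2^{-L}$.*

The problem does not depend on $L$. Taking $\delta=1$, $B=4$ and $\tau_*\in\{-1,0,1,3\}$ gives the following.

**Theorem 3.2.** *Fix $\gamma,\sigma\in(0,1)$. The following statements hold for all large $n$, with starting point $(I,I)$ and with $L$ at least a constant multiple of $\log n$.*

(a) *For each of the NT, HKM and dual HKM directions, there is an SDP of order $n$ on which Algorithm-CC takes $O(L)$ iterations with that direction and $\Omega(nL)$ iterations with either of the other two.*

(b) *There is an SDP of order $n$ on which Algorithm-CC takes $O(L)$ iterations with $P=(SXS)^{1/2}$, while every run that chooses among those three directions takes $\Omega(nL)$ iterations.*

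Every run has $\mu_{k+1}\ge\sigma\mu_k$, and Algorithm-CC with NT always stops in $O(nL)$ iterations [7, Theorem 3.2]. Hence the factor $n$ is, in order of magnitude, the most that NT can lose.

## 4. Technical results and the proof of Theorem 3.1

We first describe the idea. On a certain small problem, steps of constant length carry the iterates along a curve slightly off the central path. The displacement of this curve depends on the exponent. By running the small problem together with its dual, we obtain two linear functions that vanish on the curve for $\tau_*$. With the wrong exponents, no choice of steps keeps both functions near zero. We then attach two $2\times2$ blocks that force short steps whenever these functions vary. The blocks take effect only after the $\tau_*$-iterates have settled near their curve.

Throughout this section, exponents have absolute value at most $|\tau_*|+B$. Constants in $O(\cdot)$ depend only on this bound and on $\sigma$. In particular, they do not depend on the parameters $\eta,N,M$ introduced below.

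### 4.1. Contraction near the central path

Let $\mathbb E$ be a space of block-diagonal symmetric matrices of order $\nu\le12$. A *monotone problem* is an affine subspace $\mathcal F\subset\mathbb E\times\mathbb E$ of dimension $\dim\mathbb E$ that contains a positive pair and whose directions satisfy $\Delta X\cdot\Delta S\ge0$.

For each $\mu>0$, such a problem contains exactly one positive pair $z_\mu=(X_\mu,S_\mu)$ with $X_\mu S_\mu=\mu I$ [5]. (To apply [5], leave the off-block entries of $S$ free.) We treat $\mu$ as an independent parameter, updated by (2.2). By Proposition 2.1(d), the $\tau$-direction in $\mathcal F$ exists and is unique.

For $z=(X,S)$, put $\tilde X=X_\mu^{-1/2}XX_\mu^{-1/2}$ and $\tilde S=S_\mu^{-1/2}SS_\mu^{-1/2}$. Define
$$\|z\|_\mu=\|\tilde X\|+\|\tilde S\|,\qquad E_\mu(z)=\tilde X^{1/2}\tilde S\tilde X^{1/2}-I,$$
the latter for positive $z$. The matrix $E_\mu(z)$ is similar to $XS/\mu-I$.

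**Lemma 4.1.** *There is $\delta_0>0$ such that the following holds uniformly over all monotone problems and all $\mu>0$. Let $z,z'\in\mathcal F$ be positive, and suppose that $E=E_\mu(z)$ and $E'=E_\mu(z')$ have norm at most $\delta_0$. Then their $\tau$-directions satisfy*
$$\|\Delta z\|_\mu=O(1),\qquad \|z-z'\|_\mu+\|\Delta z-\Delta z'\|_\mu=O(\|E-E'\|). \tag{4.1}$$
*After a step of length $\alpha\in[0,\delta_0]$ both points are positive, and their values of $E_{\mu^+}$ satisfy*
$$\|E^+\|\le(1-\tfrac{\sigma\alpha}2)\|E\|+O(\alpha^2),\qquad \|E^+-E'^+\|\le(1-\tfrac{\sigma\alpha}2)\|E-E'\|. \tag{4.2}$$

**Proof.** By Proposition 2.1(a), we may assume that $\mu=1$ and $z_\mu=(I,I)$. At each parameter value, this changes $E$ and $E'$ by a common orthogonal similarity. Now $\mathcal F=(I,I)+\mathcal L$, where $\mathcal L$ ranges over a compact subset of a Grassmannian.

The derivative of $E_1$ at $(I,I)$ is $(U,V)\mapsto U+V$. It is invertible on $\mathcal L$, since there $\|U+V\|^2\ge\|U\|^2+\|V\|^2$. Moreover, the inequalities $(X-I)\cdot(S-I)\ge0$ and $S\succeq(1-\|E\|)X^{-1}$ give
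$$(1-\|E\|)\operatorname{tr}(X+X^{-1})\le2\nu+\operatorname{tr}E .$$
Thus $z\to(I,I)$ uniformly as $E\to0$. By the inverse function theorem and compactness, $E$ is an analytic coordinate on a ball of fixed radius. The point and its direction are analytic in $(E,\mathcal L,\tau)$, which proves (4.1).

The point $z_{\mu^+}$ has coordinate $-\alpha\zeta I$, so it is analytic in $\alpha$. Therefore
$$E^+=E+\alpha\mathcal V(E)+\alpha^2\mathcal Q(E,\alpha),$$
where $\mathcal V$, $\mathcal Q$ and their first two derivatives are uniformly bounded.

We have $\|E\|^2=\operatorname{tr}(XS/\mu-I)^2$. The derivative of $X^+S^+/\mu^+$ at $\alpha=0$ is $R-\sigma(XS-I)$. Proposition 2.1(c) therefore gives $\mathcal V(E)\cdot E=-\sigma\|E\|^2$. Hence $\mathcal V(0)=0$, and the symmetric part of $\mathcal V'(0)$ is $-\sigma$ times the identity. For small $\delta_0$, the map $E\mapsto E^+$ thus has Lipschitz constant at most $1-\sigma\alpha/2$ on the ball. This proves (4.2). □

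### 4.2. A small problem that detects the exponent

Define
$$Y(u,v)=\begin{pmatrix}1&u\\u&3v\end{pmatrix}\oplus(u),\qquad Z(w,p,q)=\frac12\begin{pmatrix}3w&-p\\-p&q\end{pmatrix}\oplus(p).$$
Since $\Delta Y\cdot\Delta Z=\frac32\Delta v\Delta q$, the pairs $(Y,Z)$ with $q=v$ form a monotone problem. We call it the *cell*. Its central path is
$$(u,v,p,w)=(\mu^{1/4},\mu^{1/2},\mu^{3/4},\mu).$$
We *normalize* the variables by dividing them by these powers. By Proposition 2.1(a), this reduces the cell to the case $\mu=1$. In normalized variables, put $f_1=uv-p$, $f_2=vp-uw$ and
$$g=(g_1,g_2,g_3,g_4)=(up-1,\ v^2+w-2,\ v^2-w,\ f_1-f_2).$$
The Jacobian of $g$ at $(1,1,1,1)$ is nonsingular, so $g$ is a local coordinate. A step of length $\alpha$ along the $\tau$-direction, followed by normalization, is an analytic map
$$\Phi^\tau(g,\alpha)=g+\alpha V^\tau(g)+\alpha^2Q^\tau(g,\alpha).$$
We set $\varrho^\tau(g)=\mathcal D(v^2)-\sigma$. For any quantity $F^\tau$, write $[F]=F^\tau-F^{-\tau}$. Finally, define
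$$Ag=\big(-\sigma g_1,\ -\sigma g_2,\ -\sigma g_3+\tfrac\omega2g_4,\ -\sigma g_4-\omega g_3\big),\qquad |g|^2=g_1^2+g_2^2+2g_3^2+g_4^2 .$$
In the associated inner product, $A+\sigma I$ is skew-adjoint.

**Lemma 4.2.** *Near $g=0$ and $\alpha=0$:*

(a) $V^\tau=Ag+O(|g|^2)$, $\ \varrho^\tau=\frac\omega4g_4+O(|g|^2)$, *and* $Q^\tau(0,0)=\omega^2(3,4,4,0)$.

(b) $[Q]=O(|g|^2)$, *and*
$$[\varrho]=-\tfrac{3\omega}{16}\tau g_4^2+O(|g|^3),\qquad [V]=\big(0,\ 0,\ 2[\varrho],\ \tfrac{3\omega}4\tau g_3g_4\big)+O(|g|^3).$$

(c) *For small $\alpha>0$, the map $\Phi^\tau(\cdot,\alpha)$ has a fixed point $\bar g(\tau,\alpha)=O(\alpha)$, at which*
$$\varrho^\tau=-\frac{2\omega^4}{2\sigma^2+\omega^2}\,\alpha+O(\alpha^2).$$

**Proof.** The scalar block gives $\mathcal D(up)=\sigma$. On the $2\times2$ block,
$$YZ=\frac12\begin{pmatrix}3w-up&f_1\\-3f_2&3v^2-up\end{pmatrix},\qquad W_\tau\propto\begin{pmatrix}3\beta_2&-1\\-1&\beta_1\end{pmatrix},$$
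where $\beta_j=1+O(|g|)$. The matrix $W_\tau R$ is skew-symmetric exactly when $R$ is a multiple of $\left(\begin{smallmatrix}0&1\\-1&0\end{smallmatrix}\right)W_\tau$. Hence (2.1) becomes
$$\mathcal D(up)=\sigma,\quad \mathcal Dw=\sigma-\varrho,\quad \mathcal D(v^2)=\sigma+\varrho,\quad \mathcal Df_j=3\varrho\beta_j\ \ (j=1,2). \tag{4.3}$$
At $g=0$, the solution is $\varrho=0$ and $(\Delta u,\Delta v,\Delta p,\Delta w)=-\omega(1,2,3,4)$. Substituting it into $g$ gives the stated value of $Q^\tau(0,0)$.

The identity $vf_1+f_2=ug_3$ shows that $f_1+f_2=g_3+O(|g|^2)$. Applying $\mathcal D$ to this identity gives
$$(3v\beta_1+3\beta_2-2u)\varrho=g_3\Delta u-f_1\Delta v. \tag{4.4}$$
Thus $4\varrho=\omega g_4+O(|g|^2)$.

If a polynomial $f$ scales as $\mu^d$, its normalized value changes at the rate $\mathcal Df-(1-d\zeta)f$. The polynomials $f_1$ and $f_2$ have $d=3/4$ and $d=5/4$. Hence
$$V^\tau=\big(-\sigma g_1,\ -\sigma g_2,\ 2\varrho-\sigma g_3,\ 3\varrho(\beta_1-\beta_2)-\sigma g_4-\omega(f_1+f_2)\big). \tag{4.5}$$
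This proves (a).

For (b), expanding the matrix power gives $[W]=\tau(W_1-W_{-1})+O(|g|^2)$. The pair $(\beta_1,\beta_2)$ equals $(v/p,w/p)$ for $W_1=Z$ and $(1/u,v/u)$ for $W_{-1}=Y^{-1}$. Therefore
$$[\beta_1]=\tau f_1+O(|g|^2),\qquad [\beta_2]=-\tau f_2+O(|g|^2).$$
By (a), $[V]=O(|g|^2)$, so the directions for $\tau$ and $-\tau$ differ by $O(|g|^2)$. This gives the bound on $[Q]$. It also shows that the right side of (4.4) changes by only $O(|g|^3)$. Thus $4[\varrho]+3\tau\varrho g_4=O(|g|^3)$. From (4.5), $[V_4]=3\tau\varrho g_3+O(|g|^3)$. Substituting the expansion of $\varrho$ proves (b).

For (c), apply the implicit function theorem to $V^\tau+\alpha Q^\tau=0$. It gives $\bar g=-\alpha A^{-1}Q^\tau(0,0)+O(\alpha^2)$, whose fourth component is $-8\omega^3\alpha/(2\sigma^2+\omega^2)+O(\alpha^2)$. □

The next lemma is the main step of the lower bound. If two cells run with opposite exponents and keep their values of $\varrho$ nearly constant, then these two values determine the mean exponent. The step lengths may be irregular.

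**Lemma 4.3.** *Let $\eta>0$ be small, and let $\varrho_1,\varrho_2=O(\eta)$. Consider points $g^k,h^k=O(\eta)$ for $0\le k\le K$. For $k<K$, consider exponents $\tau_k$, steps $0<\alpha_k=O(\eta^{1/2})$ and errors $0\le\varepsilon_k=O(1)$. Write $T=\sum\alpha_k$ and $\langle x\rangle=T^{-1}\sum\alpha_kx_k$. Suppose that*
$$T\ge\eta^{-3},\qquad\langle\alpha\rangle=O(\eta),\qquad\langle\varepsilon\rangle=O(\eta^3),$$
$$g^{k+1}=\Phi^{\tau_k}(g^k,\alpha_k)+O(\alpha_k\varepsilon_k),\qquad h^{k+1}=\Phi^{-\tau_k}(h^k,\alpha_k)+O(\alpha_k\varepsilon_k), \tag{4.6}$$
$$\varrho^{\tau_k}(g^k)=\varrho_1+O(\varepsilon_k),\qquad \varrho^{-\tau_k}(h^k)=\varrho_2+O(\varepsilon_k). \tag{4.7}$$
*Then*
$$\varrho_1-\varrho_2=-\frac{12\sigma^2}{\omega(2\sigma^2+\omega^2)}\,\langle\tau\rangle\varrho_1^2+O(\eta^{9/4}). \tag{4.8}$$

**Proof.** We first show that $g_3$ and $g_4$ are nearly constant on average. Put
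$$a_k=g_3^k+4\sigma\varrho_1/\omega^2,\qquad b_k=g_4^k-4\varrho_1/\omega .$$
Both are $O(\eta)$, and (4.7) gives $b_k=O(\eta^2+\varepsilon_k)$. Since $Q^\tau_4(0,0)=0$, Lemma 4.2(a) yields
$$b_{k+1}-b_k=\alpha_k\big(-\omega a_k+O(\eta^{3/2}+\alpha_k^2+\varepsilon_k)\big),\qquad a_{k+1}-a_k=\alpha_kO(\eta+\alpha_k+\varepsilon_k).$$
In particular, $b_{k+1}=O(\eta^{3/2}+\varepsilon_k)$. Now sum the identity
$$a_{k+1}b_{k+1}-a_kb_k=a_k(b_{k+1}-b_k)+(a_{k+1}-a_k)b_{k+1}$$
and divide by $T$. As $\langle\alpha^2\rangle=O(\eta^{3/2})$, we obtain $\langle a^2\rangle=O(\eta^{5/2})$. Hence $\langle|a|\rangle=O(\eta^{5/4})$.

Let $\theta=\langle\tau\rangle\varrho_1^2$, and evaluate brackets at $(g^k,\tau_k)$. By Lemma 4.2(b), up to errors $O(\eta^{9/4})$,
$$\langle[\varrho]\rangle=-\frac{3\theta}\omega,\qquad\langle[V_3]\rangle=-\frac{6\theta}\omega,\qquad\langle[V_4]\rangle=-\frac{12\sigma\theta}{\omega^2}. \tag{4.9}$$

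Next let $e^k=g^k-h^k$. Subtracting the two equations in (4.6) gives
$$e^{k+1}=e^k+\alpha_k\big(Ae^k+[V]+O(\eta^{1/2}|e^k|+\eta^{5/2}+\varepsilon_k)\big). \tag{4.10}$$
Since $A+\sigma I$ is skew-adjoint, for small $\eta$ we have
$$|e^{k+1}|\le(1-\tfrac{\sigma\alpha_k}2)|e^k|+\alpha_kO(\eta^2+\varepsilon_k).$$
Summing gives $\langle|e|\rangle=O(\eta^2)$. Summing (4.10) then gives $A\langle e\rangle+\langle[V]\rangle=O(\eta^{5/2})$. We solve the last two components using (4.9), and find
$$\langle e_4\rangle=\frac{12(\omega^2-2\sigma^2)}{\omega^2(2\sigma^2+\omega^2)}\,\theta+O(\eta^{9/4}).$$
Finally, (4.7) implies $\varrho_1-\varrho_2=\langle[\varrho]\rangle+\frac\omega4\langle e_4\rangle+O(\eta^3)$. Substitution gives (4.8). □

### 4.3. The construction

Let $H$ be a large integer, to be fixed independently of $n$. Define
$$\eta=\frac{1-\gamma}H,\qquad\kappa(\chi)=\frac{(\zeta+\chi)^2}{4(1+\chi)},\qquad\alpha_*=\frac{\sigma\eta}{\kappa(\eta)}.$$
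These quantities come from the scalar monotone problem $X=S=r$. There $\Delta r=(\sigma\mu-r^2)/(2r)$. With $\chi=r^2/\mu-1$, we get
$$(\Delta r)^2=\kappa(\chi)\mu,\qquad(1-\alpha\zeta)\chi^+=(1-\alpha)\chi+\alpha^2\kappa(\chi). \tag{4.11}$$
Thus a step of length $\alpha_*$ preserves $\chi=\eta$.

Let $\varrho_1$ and $\varrho_2$ be the values of $\varrho$ in Lemma 4.2(c) for $(\tau_*,\alpha_*)$ and $(-\tau_*,\alpha_*)$. Both $|\varrho_i|$ are of exact order $\eta$. Put $c_i=(1+\varrho_i/\sigma)^{1/2}$. Let $N$ be a multiple of $2H$, and let $M=N^{2/\sigma}$.

We first define a convex quadratic problem in the matrix
$$X=Y(u_1,v_1)\oplus Z(w_2,p_2,q_2)\oplus\operatorname{diag}(r_0,r,x_1,x_1',x_2,x_2')\succeq0$$
of order 12. Its objective is $\varphi=\varphi_0+\frac12\sum_{j=0}^5\ell_j^2$, where
$$\varphi_0=\tfrac32w_2+x_1+x_1'+x_2+x_2',$$
$$\ell_1=v_1-c_1r+M(x_1-x_1'),\qquad\ell_2=q_2-c_2r+M(x_2-x_2'),$$
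$$\ell_0=r_0,\qquad\ell_3=r,\qquad\ell_4=\sqrt{3/2}\,v_1,\qquad\ell_5=\sqrt{3/2}\,q_2 .$$
Let $\mathcal F$ be the set of block-diagonal pairs $(X,S)$, with $X$ of this form, such that $S\cdot dX=d\varphi$ for every variation of the primal variables. Explicitly,
$$S=Z(w_1,p_1,q_1)\oplus Y(u_2,v_2)\oplus\operatorname{diag}(r_0,s,s_1,s_1',s_2,s_2'),$$
where
$$q_1=v_1+\tfrac23\ell_1,\quad v_2=q_2+\tfrac23\ell_2,\quad s=r-c_1\ell_1-c_2\ell_2,\quad s_i=1+M\ell_i,\quad s_i'=1-M\ell_i. \tag{4.12}$$
This affine space has dimension $14=\dim\mathbb E$. Its directions satisfy $\Delta X\cdot\Delta S=\sum_j(\Delta\ell_j)^2\ge0$.

Define a positive pair $z_*(\mu)$ as follows. For $i=1,2$, take $q_i=v_i$, and give $(u_i,v_i,p_i,w_i)$ the normalized coordinates $\bar g(\tau_*,\alpha_*)$ and $\bar g(-\tau_*,\alpha_*)$, respectively. Set
$$r_0=r=s=\sqrt{(1+\eta)\mu},\qquad x_i=x_i'=\mu,\qquad s_i=s_i'=1.$$
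We extend normalization to all variables, dividing each by the power of $\mu$ that it carries here.

**Lemma 4.4.** *The pair $z_*(\mu)$ lies in $\mathcal F$, so $\mathcal F$ is a monotone problem, and $\|E_\mu(z_*(\mu))\|=O(\eta)$. The $\tau_*$-direction at this pair has $\Delta\ell_1=\Delta\ell_2=0$. A step of length $\alpha_*$ along it leads to $z_*(\mu^+)$.*

**Proof.** Give the two cells their own directions, with exponents $\tau_*$ and $-\tau_*$. Give $r_0$ and $r=s$ the scalar direction above, and put $\Delta x_i=\Delta x_i'=-\zeta\mu$ and $\Delta s_i=\Delta s_i'=0$. By Proposition 2.1(b), this solves (2.1) with exponent $\tau_*$. A step of length $\alpha_*$ leads to $z_*(\mu^+)$.

This step multiplies $v_i$ and $r$ by the same factor. Hence
$$v_i^2/r^2=\mathcal D(v_i^2)/\mathcal D(r^2)=(\sigma+\varrho_i)/\sigma=c_i^2 .$$
Thus $\ell_i=\Delta\ell_i=0$ for $i=1,2$, and both the point and the direction respect (4.12). All normalized variables are $1+O(\eta)$, which gives the bound on $E_\mu$. □

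We now turn the quadratic problem into an SDP. Put
$$N_0=N/(2H),\qquad N_1=N_2=1,\qquad N_3=N_4=N_5=N,\qquad G_j=N/(2N_j).$$
The primal matrix is constrained to be block diagonal, with the following blocks:

- $N$ equal copies of $X$;
- for each $j$, $N_j$ blocks $\left(\begin{smallmatrix}1&t_j\\t_j&\xi\end{smallmatrix}\right)$, where $t_j=\sqrt{G_j}\,\ell_j(X)$ and each block has its own variable $\xi$;
- fewer than $36H+2$ further scalar variables, used as padding.

The objective is $N\varphi_0$ plus the sum of all the variables $\xi$ and all the padding variables. Without padding, the order is $(36H+2)N_0+4$. Thus every large $n$ occurs, with $n/20\le N\le n$.

Given $z\in\mathcal F$, $\mu>0$ and numbers $d_0,\dots,d_5$, define the *lift* of $z$. It consists of $N$ copies of $z$, the pairs $(\mu,1)$ on the padding, and the pairs
$$\begin{pmatrix}1&t_j\\t_j&\xi_j\end{pmatrix},\qquad\begin{pmatrix}\xi_j&-t_j\\-t_j&1\end{pmatrix},\qquad\xi_j=t_j^2+(1-d_j)\mu. \tag{4.13}$$
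The product of these two matrices is $(1-d_j)\mu I$. On these blocks, the neighborhood condition is therefore $d_j\le1-\gamma$.

**Lemma 4.5.** *Every lift satisfies the primal and dual linear constraints. Suppose that a lift is positive and has normalized gap $\mu$. Then a step $\alpha$ along its $\tau$-direction gives the lift of $z+\alpha\Delta z$, where $\Delta z$ is the $\tau$-direction in $\mathcal F$. The new parameters are $\mu^+$ and*
$$(1-\alpha\zeta)d_j^+=(1-\alpha)d_j+\alpha^2G_j(\Delta\ell_j)^2/\mu. \tag{4.14}$$

**Proof.** The padding is immediate, so we omit it. The inner product of the lifted dual matrix with a primal variation is
$$N\,d\varphi-\sum_j2N_jG_j\ell_j\,d\ell_j+\sum d\xi=N\,d\varphi_0+\sum d\xi .$$
This is the variation of the objective, which proves dual feasibility.

Use $\Delta z$ on the copies. In (4.13), put $\Delta t_j=\sqrt{G_j}\Delta\ell_j$ and $\Delta\xi_j=2t_j\Delta t_j+\sigma\mu-(1-d_j)\mu$. This direction preserves the linear constraints. It solves (2.1) on the copies, and it gives $R=0$ on the blocks (4.13). By uniqueness, it is the $\tau$-direction. Expanding $\xi_j^+-(t_j^+)^2$ gives (4.14). □

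The starting point is the lift of the central pair of $\mathcal F$ at $\mu_0=1$, with all $d_j=0$. It is central for the SDP, and a congruence transforms it into $(I,I)$. By Proposition 2.1(a), we may keep the present coordinates.

By Lemma 4.5, every run is the lift of a sequence in $\mathcal F$, which we now denote by $z^k$. Let $\chi^k=(r_0^k)^2/\mu_k-1$. This sequence obeys (4.11), so it depends only on the step lengths. All $\chi^k$ and $d_j^k$ are nonnegative. Comparing (4.11) with (4.14) gives $d_0^k=H\chi^k$. Therefore
$$d_0^k\le1-\gamma\iff\chi^k\le\eta. \tag{4.15}$$

**Lemma 4.6.** *Let $\eta$ be small. Start from the central pair of $\mathcal F$ at $\mu_0=1$, and take steps $\alpha_k\in(0,1]$ such that $\chi^k\le\eta$ throughout. Then:*

(a) *$\alpha_k=O(\eta^{1/2})$, and $\sum\alpha_k^2=O(\eta)(1+\sum\alpha_k)$ over every interval of indices.*

(b) *Each $z^k$ is positive, and $\|E_{\mu_k}(z^k)\|=O(\eta)$. Its normalized variables are $1+O(\eta)$, and the normalized components of its direction are $O(1)$.*

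(c) *If, for some $j$, $G_j(\Delta\ell_j^k)^2=O(\mu_k)$ at every step, then $d_j^k=O(\eta)$ throughout.*

**Proof.** We have $\kappa(\chi^k)\ge\zeta^2/8$ and $\sigma\le1-\alpha_k\zeta\le1$. So (4.11) gives
$$\tfrac18\zeta^2\alpha_k^2\le\chi^{k+1}-\chi^k+\eta\alpha_k, \tag{4.16}$$
which proves (a).

Suppose that $m_0=0$ and $m_{k+1}\le(1-\sigma\alpha_k/2)m_k+\Gamma\zeta^2\alpha_k^2/8$ for a constant $\Gamma>0$. By (4.16),
$$m_{k+1}-\Gamma\chi^{k+1}\le(1-\tfrac{\sigma\alpha_k}2)(m_k-\Gamma\chi^k)+\Gamma\eta\alpha_k .$$
Hence $m_k\le\Gamma(1+2/\sigma)\eta$. Applied to (4.14), this proves (c). Applied inductively to (4.2), it proves positivity and the bound on $E$ in (b).

By (4.1) and Lemma 4.4, both $z^k$ and $z_*(\mu_k)=(X_*,S_*)$ are within $O(\eta)$ of the central pair in the norm $\|\cdot\|_{\mu_k}$. Thus $\pm(X^k-X_*)\preceq O(\eta)X_*$ and $\pm\Delta X^k\preceq O(1)X_*$, and the same holds for $S$. Reading off the entries completes (b). □

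### 4.4. Proof of Theorem 3.1

**Part (a).** Let $\alpha_0$ be the step that takes $\chi$ from $0$ to $\eta$, and let $\alpha_k=\alpha_*$ for $k\ge1$. By (4.11), every trial step $\alpha\le\alpha_k$ gives $\chi^+\le\eta$, and every longer one gives $\chi^+>\eta$. In view of (4.15), these are the steps of Algorithm-CC, provided that no other block leaves the neighborhood first.

To check this, consider the sequence $z^k\in\mathcal F$ generated by these steps with exponent $\tau_*$. Lemma 4.6 applies to it, and also applies when the last step is replaced by a shorter one. So the eigenvalues of $XS/\mu$ are $1+O(\eta)$ along every segment. Since $G_3=G_4=G_5=1/2$, we also have $d_3,d_4,d_5=O(\eta)$.

It remains to bound $d_1$ and $d_2$. Let
$$D_k=\|E_{\mu_k}(z^k)-E_{\mu_k}(z_*(\mu_k))\| .$$
Then $D_0,D_1=O(\eta)$. By (4.2) and Lemma 4.4, $D_{k+1}\le(1-\sigma\alpha_*/2)D_k$ for $k\ge1$. Since $1-\sigma\alpha/2\le(1-\zeta\alpha)^{\sigma/4}$ for $\alpha\le1/2$, we obtain $D_k\le\mu_k^{\sigma/4}$ when $\eta$ is small.

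For $i=1,2$, (4.12) gives
$$|\Delta\ell_i|=\tfrac32|\Delta q_i-\Delta v_i|=|\Delta s_i|/M .$$
The middle expression vanishes at $z_*(\mu_k)$, so by (4.1) it is $O(D_k\sqrt{\mu_k})$. The last expression is $O(1/M)$ by Lemma 4.6(b). Therefore
$$(\Delta\ell_i^k)^2/\mu_k=O\big(\min\{\mu_k^{\sigma/2},\,M^{-2}\mu_k^{-1}\}\big)=O(1/N).$$
Here we use the first term when $\mu_k\le N^{-2/\sigma}$ and the second term otherwise. As $G_1=G_2=N/2$, Lemma 4.6(c) gives $d_1,d_2=O(\eta)$ along every segment.

For large $H$, all these $O(\eta)$ quantities are below $1-\gamma$. Hence Algorithm-CC takes the stated steps, and $\mu_k\le(1-\zeta\alpha_*)^{k-1}$. Since $\alpha_*$ does not depend on $n$, part (a) follows.

**Part (b).** Consider a run as in the statement. By (4.15), Lemma 4.6 applies. Let $k_0$ be the first index with $\mu_k\le M^{-2}$, and let $k_1$ be the first with $\mu_k\le2^{-L}$. We may assume that $k_1$ exists.

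Sums and averages below are over $k_0\le k<k_1$. Put $K=k_1-k_0$ and $T=\sum\alpha_k$. We have $\mu_{k_0}\ge\sigma M^{-2}$ and $\mu_{k+1}\ge e^{-2\alpha_k}\mu_k$. Hence, if $C_0$ is chosen large after $\eta$ is fixed, $L\ge C_0\log n$ implies
$$T\ge L/4\ge\eta^{-3}.$$
We claim that $K>\eta^6NT$. This proves (b) with $c_0=\eta^6/80$.

Suppose instead that $K\le\eta^6NT$. Define
$$\lambda_k=\frac{|\ell_1^k|+|\ell_2^k|}{\sqrt{\mu_k}},\qquad\lambda_k'=\frac{|\Delta\ell_1^k|+|\Delta\ell_2^k|}{\sqrt{\mu_k}},\qquad\varepsilon_k=\lambda_k+\lambda_k'+M\sqrt{\mu_k}.$$
By (4.12) and Lemma 4.6(b), $\varepsilon_k=O(1)$. We bound the averages of its three terms.

For $i=1,2$, relation (4.14) and $0\le d_i^k\le1$ give
$$\tfrac N2\alpha_k^2(\Delta\ell_i^k)^2/\mu_k\le d_i^{k+1}-d_i^k+\alpha_k .$$
Hence $\sum(\alpha_k\lambda_k')^2=O(T/N)$. By the Cauchy–Schwarz inequality,
$$\langle\lambda'\rangle=O\big(\sqrt{K/(NT)}\big)=O(\eta^3).$$
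Next, (2.2) gives $\lambda_{k+1}\ge(1+\zeta\alpha_k/2)\lambda_k-2\alpha_k\lambda_k'$. Summing yields $\langle\lambda\rangle=O(1/T+\langle\lambda'\rangle)$. Finally, $\zeta\alpha_k\sqrt{\mu_k}\le2(\sqrt{\mu_k}-\sqrt{\mu_{k+1}})$, so $\langle M\sqrt\mu\rangle=O(1/T)$. Altogether, $\langle\varepsilon\rangle=O(\eta^3)$.

Let $g^k$ and $h^k$ be the normalized coordinates of $(u_1,v_1,p_1,w_1)$ and $(u_2,v_2,p_2,w_2)$. We verify (4.6) and (4.7), working in normalized variables.

By (4.12), both $q_i-v_i$ and $\Delta q_i-\Delta v_i$ are $O(\varepsilon_k)$. Regard them as parameters in the four equations (2.1) on the blocks of cell $i$. The system for $(\Delta u_i,\Delta v_i,\Delta p_i,\Delta w_i)$ is nonsingular by Proposition 2.1(d). It is analytic in the first parameter, which is also $O(\eta)$, and affine in the second. When both parameters vanish, it is the system of Section 4.2. Its exponent is $\tau_k$ for $i=1$ and, by Proposition 2.1(b), $-\tau_k$ for $i=2$. The actual directions therefore differ from those of Section 4.2 by $O(\varepsilon_k)$. This proves (4.6).

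The definitions of $\ell_1,\ell_2$ and (4.12) give $v_i=c_ir+O(\varepsilon_k)$ and $s=r+O(\varepsilon_k)$. The same relations hold for the directions. Since $\mathcal D(rs)=\sigma$, we get
$$\mathcal D(v_i^2)=c_i^2\sigma+O(\varepsilon_k)=\sigma+\varrho_i+O(\varepsilon_k),$$
which proves (4.7). The remaining hypotheses of Lemma 4.3 follow from Lemma 4.6. Thus (4.8) holds for the run.

Lemma 4.3 also applies to the constant sequences $\bar g(\pm\tau_*,\alpha_*)$, with steps $\alpha_*$ and zero errors. So (4.8) holds, for the same $\varrho_1$ and $\varrho_2$, with $\tau_*$ in place of $\langle\tau\rangle$. Since $|\varrho_1|$ is of exact order $\eta$, subtracting the two relations gives
$$|\langle\tau\rangle-\tau_*|=O(\eta^{1/4}).$$
By hypothesis, the left side is at least $\delta$. This is a contradiction once $H$ is large enough, independently of $n$. □

## 5. Other results

On the problems just constructed, Algorithm-CC attains the order of the lower bound. Its iteration counts in parts (a) and (b) of Theorem 3.1 are therefore $\Theta(L)$ and $\Theta(nL)$.

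**Theorem 5.1.** *On the SDP constructed for Theorem 3.1, Algorithm-CC, started at $z^0$ with any exponents satisfying $|\tau_k-\tau_*|\le B$, stops in $O(nL)$ iterations for $L\ge1$.*

**Proof.** By Lemma 4.6(b) and (4.12), $G_j(\Delta\ell_j)^2/\mu=O(N)$ for every $j$. Thus there is $c>0$, independent of $n$, such that every $\alpha\le c/n$ satisfies $\alpha G_j(\Delta\ell_j)^2/\mu\le\sigma(1-\gamma)$. For such $\alpha$, (4.14) shows that $d_j\le1-\gamma$ implies $d_j^+\le1-\gamma$. In particular $\chi^+\le\eta$, so Lemma 4.6(b) keeps the remaining blocks in the neighborhood. Hence $\alpha_k\ge c/n$, and (2.2) completes the proof. □

## 6. Concluding remarks

No fixed power scaling is within a factor $o(n)$ of the best one on all problems. The separation needs no ill-conditioning of the scaled matrices. In every run above, the blocks on which the exponent matters have $XS/\mu$ with eigenvalues $1+O(\eta)$, and these blocks are only $2\times2$.

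The examples are worst-case constructions. The coefficients $c_1,c_2$ are tuned to $\gamma,\sigma,\tau_*$, and we have not tried to make the constants practical. The problems have no strictly complementary solution, since one primal variable and its dual both equal $\sqrt\mu$ along the central path. We do not know whether a separation that persists as $L\to\infty$ can occur under strict complementarity. Theorem 3.1 also leaves open runs that mix exponents from both sides of $\tau_*$. For these, the proof shows only that a run beating the lower bound must have a step-weighted mean exponent close to $\tau_*$.
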